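# UNDECIDABILITY OF DUALITY IN STATIONARY HOMOGENEOUS PROGRAMMING IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and setting of the problem

Duality for homogeneous programs goes back to Eisenberg [4] and Schechter [12]. Nozawa [9] admitted constraints given by a convex process. He proved that the primal and dual values agree under an interior point condition or, for bilinear constraints, under hypotheses which include local compactness. Without such hypotheses one would like either an exact criterion for equality or a better dual problem. We show that neither exists in effective form, even when one finite list of linear inequalities is repeated at every point of a lattice.

Let $\mathbb N=\{0,1,\dots\}$ and let $\Lambda$ be $\mathbb N^d$, $\mathbb Z^d$ or $\mathbb R^d$. We write $D$ for the $d$-tuple of forward differences in the two lattice cases, and of partial derivatives in the last case. A *stationary system* is a system

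$$(1.1)\qquad A(D)x\ge b\quad\text{at every point of }\Lambda ,$$

where $A$ is a matrix of polynomials with rational coefficients and $b$ is a constant rational vector. The unknown $x:\Lambda\to\mathbb R^n$ is to be smooth if $\Lambda=\mathbb R^d$. There are no initial, boundary, growth or integrality conditions. We call (1.1) *locally solvable* if, for each bounded subset of $\Lambda$, some $x$ satisfies the inequalities at all points of that subset.

On a lattice, (1.1) defines a *stationary program* in the sense of [9]. Let $X$ be the space of all $x$ and let $Z$ be the space of all right-hand sides. Pair them with the corresponding spaces $Y$ and $W$ of finitely supported functions. Take $P=X$, let $Q$ be the nonnegative cone of $Z$, and set

$$\Psi(x,w)=\sum_{p\in\Lambda}\langle A(D)x(p),w(p)\rangle,\qquad f(x)=x_1(0),\qquad g(w)=\sum_{p\in\Lambda}\langle b,w(p)\rangle .$$

The two problems of [9] become:

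(HP) Find $M=\inf\{f(x);\ x\text{ satisfies }(1.1)\}$.

(DHP) Find $M^*=\sup\{g(w);\ w\in Q^\circ,\ \Psi(\cdot,w)\le f\}$.

Our results are as follows. For the notions from recursion theory we refer to [11].

* For $d\ge2$, solvability of (1.1) is undecidable on each of the three domains. On the lattices the equality $M=M^*$ is undecidable as well (Theorem 1 and Corollary 1).
* For $d\ge3$, solvability is $\Sigma^1_1$-complete. On the lattices it follows that no arithmetically defined dual problem in countably many real variables has the value $M$ for every stationary program (Theorem 2 and Corollary 2).

The closest earlier results are positive ones. For $\Lambda=\mathbb N$, Karimov, Ouaknine and Worrell [6] proved that a solvable system has an exponential-polynomial solution and that solvability is decidable. For first order systems it is NP-complete [14]. Thus for $\mathbb N^d$ the dimension two is the least possible. In every dimension, equations $A(D)x=b$ are governed by the fundamental principle (see [10]). The finitely supported certificates of inconsistency for (1.1) fall under the positivity criterion of [3].

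The undecidability results known to us use discrete values [1], [5], [14], explicit boundary conditions [8], or variable coefficients [2]. None of these is available here. The solutions of (1.1) form a convex set invariant under translations, and on a lattice any bounded solution can be averaged to a constant one. Our main task is to create a boundary in spite of this. Berger [1] met the corresponding task for dominoes with aperiodic tiles, but aperiodicity does not survive convexification. We use a scaling limit instead.

The construction is given in §2. We apply it to $d=2$ in §3 and to $d=3$ in §4. Throughout, $|\cdot|$ is the maximum norm or the associated operator norm. Positive parts and integer parts of vectors are taken coordinatewise.

## 2. Reduction of tiling problems to stationary systems

Let $e$ be 1 or 2. A *tile set* consists of a nonempty rational polytope $G$, rational linear maps $\alpha_\nu,\beta_\nu$ $(1\le\nu\le e)$ on its ambient space, and a rational linear form $\ell$ which is nonnegative on $G$. A *tiling* is a map $\bar z:\mathbb N^e\to G$ such that, for all $k$ and $\nu$,

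$$(2.1)\qquad \alpha_\nu\bar z(k+1_\nu)=\beta_\nu\bar z(k),\qquad\text{and}\qquad \alpha_\nu\bar z(k)=0\ \text{ if }k_\nu=0 .$$

Here $1_\nu$ is the $\nu$-th unit vector. After multiplication by a common factor, we may assume that $|\alpha_\nu z|\le1$ and $|\beta_\nu z|\le1$ on $G$.

Put $\lambda(t)=\ell\bar z(t)$ if $e=1$, and $\lambda(t)=\sup_k\ell\bar z(t,k)$ if $e=2$. The tiling is *admissible* if $\sum_t\lambda(t)<\infty$ in the first case, and if $\lambda(t)\to0$ in the second.

**Proposition 1.** *From a tile set one can compute a stationary system in $d=e+1$ variables with the following properties on each of $\mathbb N^d$, $\mathbb Z^d$ and $\mathbb R^d$. It is locally solvable, and it is solvable if and only if there is an admissible tiling.*

The system will lay out a tiling with cells of side about $q^2$ in the slice where the last coordinate equals $q$. We first need convex constraints which divide a line into equal intervals.

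Let $V$ be the continuous function of period 4 which is linear between consecutive integers and satisfies

$$V(0)=2,\qquad V(1)=0,\qquad V(2)=V(3)=-1 .$$

Its slopes are $-2,-1,0,3$ and its mean is zero. Let $U$ be its primitive with $U(1)=0$. Then $U$ has period 4, $U\le0$ and $U(0)=-1$. The index $j$ is always read modulo 4.

**Lemma 1.** *On $[0,\infty)$, let $\chi_j,a_j,b_j$ be measurable and let $u_j,v_j,s_j$ be locally Lipschitz, where $a_j,b_j,s_j$ are vector valued. Assume that almost everywhere*

$$(2.2)\qquad \textstyle\sum_j\chi_j=1,\qquad |a_j|\le\chi_j,\qquad |b_j|\le\chi_j,$$

$$(2.3)\qquad u_j'=v_j,\qquad v_j'=-2\chi_j-\chi_{j+1}+3\chi_{j+3},\qquad s_j'=b_j-a_{j+1},$$

$$(2.4)\qquad u_j\le0,\qquad |s_j|\le v_j+1,$$

*and that*

$$(2.5)\qquad u_j(0)=U(-j),\qquad v_j(0)=V(-j),\qquad s_j(0)=0 .$$

*Then $a=\sum a_j$ and $b=\sum b_j$ satisfy*

$$\int_0^1a=0,\qquad \int_{k+1}^{k+2}a=\int_k^{k+1}b\quad(k\in\mathbb N).$$

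Proof. Put $I_k=[k,k+1]$. Suppose that $u_j(k)=U(k-j)$ and $v_j(k)=V(k-j)$ for all $j$, as is the case for $k=0$. For $j\equiv k$ we have $u_j(k)=-1$, $v_j(k)=2$ and

$$v_j'+2=\chi_{j+1}+2\chi_{j+2}+5\chi_{j+3}\ge1-\chi_j\ge0 .$$

Taylor's formula gives

$$0\ge u_j(k+1)=\int_{I_k}(k+1-t)\,(v_j'(t)+2)\,dt .$$

Hence $\chi_j=1$ almost everywhere on $I_k$, and by (2.3) the supposition holds at $k+1$. It therefore holds for all $k$. On $I_k$ the functions $a_j,b_j$ vanish unless $j\equiv k$.

If $k\equiv j+2$, then $v_j=-1$ on $I_k$, so $s_j=0$ there. If $k\equiv j+3$, then $s_j$ is constant on $I_k$ and vanishes at its left end point. Thus, for $k\equiv j$,

$$0=s_j(k+2)-s_j(k)=\int_{I_k}b-\int_{I_{k+1}}a .$$

Finally $0=s_3(1)=-\int_{I_0}a$. ∎

We now define the system. Write a point of $\Lambda$ as $(p,q)$ with $p=(p_1,\dots,p_e)$. Let $D_\nu$ act on $p_\nu$ and let $D_0$ act on $q$.

The first unknowns are scalars $\rho,\zeta$, and a scalar $\chi_J$ and a vector $z_J$ for each $J\in(\mathbb Z/4)^e$. We require

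$$(2.6)\qquad D_\nu\rho=D_\nu\zeta=0\ \ (1\le\nu\le e),\qquad D_0^2\rho=2,\qquad D_0^4\zeta=24,$$

$$(2.7)\qquad \chi_J\ge0,\qquad \textstyle\sum_J\chi_J=1,\qquad z_J\in\chi_JG .$$

The last condition is linear in $(\chi_J,z_J)$ because $G$ is a polytope. The sum $z=\sum z_J$ takes its values in $G$.

For each $\nu$ we use the abbreviations

$$\chi_j=\sum_{J_\nu=j}\chi_J,\qquad a_j=\sum_{J_\nu=j}\alpha_\nu z_J,\qquad b_j=\sum_{J_\nu=j}\beta_\nu z_J,$$

which satisfy (2.2). We also introduce a separate set of unknowns $u_j,v_j,s_j,\kappa,r,R$ for each $\nu$, suppressing $\nu$ in the notation. We require

$$(2.8)\qquad D_0\kappa=D_0r=D_0^3R=0,\qquad D_\nu\kappa\le0,$$

$$\text{and, if }e=2,\qquad D_{3-\nu}\kappa=D_{3-\nu}r=D_{3-\nu}R=0,$$

$$(2.9)\qquad |D_\nu u_j-v_j|\le2,\qquad D_\nu v_j=-2\chi_j-\chi_{j+1}+3\chi_{j+3},\qquad D_\nu s_j=b_j-a_{j+1},$$

$$(2.10)\qquad u_j\le0,\qquad |s_j|\le v_j+\rho+\kappa,$$

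$$(2.11)\qquad |u_j-U(-j)\zeta|\le R,\qquad |v_j-V(-j)\rho|\le r,\qquad |s_j|\le r .$$

Admissibility is expressed with further scalar unknowns $\eta,F,H$:

$$(2.12)\qquad \ell z\le\eta,\qquad 0\le F\le H,\qquad D_0^3H=0,\qquad D_1F\le0,\qquad D_1F+\eta\le\varepsilon .$$

If $e=1$, then $\varepsilon$ stands for 0. If $e=2$, it stands for $-D_2E$, where $E$ is one more unknown, and we add

$$(2.13)\qquad E\ge0,\qquad D_0E=D_1E=0,\qquad D_2\eta=0 .$$

Conditions (2.6)–(2.13) form a stationary system. Although (2.11) is imposed at every point, it will act as the initial condition (2.5) when $q\to\infty$.

Proof of Proposition 1. (a) *Local solvability.* Fix $z_0\in G$. Take $\rho=q^2+1$, $\zeta=\rho^2$, $\chi_J=4^{-e}$, $z_J=4^{-e}z_0$ and

$$u_j=v_j=0,\qquad s_j=p_\nu(\beta_\nu z_0-\alpha_\nu z_0)/4,\qquad \eta=\ell z_0,\qquad E=0,\qquad F=F_0-\eta p_1 .$$

On a given bounded set all conditions hold if $F_0$, and then $\kappa,r,R,H$, are sufficiently large constants.

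(b) *An admissible tiling gives a solution.* For real $(p,q)$ put $\rho=q^2+1$, $\zeta=\rho^2$ and $k=\lfloor p/\rho\rfloor$. Let $\chi_J$ be 1 if $k\equiv J$ and 0 otherwise, and let $z_J=\chi_J\bar z(k^+)$. For each $\nu$ put

$$u_j=\rho^2U(p_\nu/\rho-j),\qquad v_j=\rho V(p_\nu/\rho-j),\qquad s_j=\int_0^{p_\nu}(b_j-a_{j+1}),$$

$$\kappa=(-p_\nu)^+,\qquad r=3|p_\nu|,\qquad R=2\rho|p_\nu|,$$

where the integral is taken in the $\nu$-th variable.

Conditions (2.6)–(2.8) are clear. Condition (2.9) holds almost everywhere for derivatives. It also holds for differences at lattice points: there $\rho$ is an integer, so $k$ is constant on unit intervals with integer left end point, and $|D_\nu u_j-v_j|\le3/2$. Condition (2.11) follows from $|V|\le2$, $|V'|\le3$ and $|s_j|\le|p_\nu|$.

We check the second part of (2.10). For $p_\nu<0$ it follows from $|s_j|\le\kappa$ and $V\ge-1$. For $t=p_\nu/\rho\ge0$, both $s_j/\rho$ and $V(t-j)+1$ are linear between consecutive integers. By (2.1), $s_j$ vanishes at the integers $t\not\equiv j+1$. At the other integers, $|s_j|/\rho\le1=V(t-j)+1$. This proves (2.10).

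If $e=2$, take $E=2^{-p_2}$, so that $\varepsilon$ is a positive continuous function of $p_2$. In both cases put

$$\eta=\lambda(k_1^+),\qquad F=\int_{p_1}^\infty(\eta-\varepsilon)^+,\qquad H=\rho\sum_{t}(\lambda(t)-\varepsilon)^++|p_1|\lambda(0),$$

where the integral is taken in the first variable. Admissibility makes these functions locally bounded, and (2.12) and (2.13) hold.

We thus have solutions on $\mathbb Z^d$ and $\mathbb N^d$. On $\mathbb R^d$ we have a locally bounded solution in the sense of distributions. Convolution with a nonnegative test function of integral one gives a smooth solution.

(c) *A solution gives an admissible tiling.* We use only points with nonnegative coordinates. Let $q\to\infty$ through the integers. By (2.6),

$$\rho=q^2+O(q),\qquad \zeta=q^4+O(q^3).$$

By (2.8), $\kappa$ is bounded above. On the face $p_\nu=0$ we have $r=O(1)$ and $R=O(q^2)$, uniformly in the other coordinate of $p$, if there is one.

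In the slice with last coordinate $q$, choose any half-line in the direction $\nu$ starting from $p_\nu=0$. In the lattice cases, extend $\chi_J,z_J,\eta$ as step functions and interpolate $u_j,v_j,s_j$ linearly along the half-line. Regard

$$\chi_j,\quad a_j,\quad b_j,\quad u_j/q^4,\quad v_j/q^2,\quad s_j/q^2$$

as functions of $t=p_\nu/q^2$. By (2.9)–(2.11) they satisfy (2.2)–(2.5) with errors which tend to zero uniformly.

On compact intervals the last three families are bounded and equi-Lipschitz, and the first three are bounded. Hence any sequence of such half-lines with $q\to\infty$ has a subsequence along which the last three converge locally uniformly and the first three converge weak\*. The limit satisfies the hypotheses of Lemma 1. Consequently, for each fixed $k$, the two conclusions of Lemma 1 hold with an error which tends to zero uniformly over the half-lines.

For $k\in\mathbb N^e$ let $z_q(k)\in G$ be the mean of $z(\cdot,q)$ over the cube $q^2(k+[0,1)^e)$. Along a subsequence, $z_q(k)$ converges to some $\bar z(k)\in G$ for every $k$. Since $\sum a_j=\alpha_\nu z$ and $\sum b_j=\beta_\nu z$, averaging over the half-lines shows that $\bar z$ satisfies (2.1).

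It remains to prove admissibility. Let $e=2$ and $\delta>0$. The function $E$ is nonnegative and depends on $p_2$ only, so $\varepsilon(y)\le\delta$ for some $y\ge0$. On the line $p_2=y$, (2.12) gives $-D_1F\ge(\eta-\delta)^+$. Therefore

$$\int_0^\infty(\eta-\delta)^+\,dp_1\le H(0,y,q)\le Cq^2\qquad(q\ge1),$$

where $C$ is independent of $q$. Now $\eta$ does not depend on $p_2$ and majorizes $\ell z$. By Jensen's inequality,

$$\sum_t\big(\ell z_q(t,k_t)-\delta\big)^+\le C$$

for every sequence $(k_t)$ in $\mathbb N$. Passing to the limit and taking the supremum over $(k_t)$, we get $\sum_t(\lambda(t)-\delta)^+\le C$. Since $\delta$ is arbitrary, $\lambda(t)\to0$.

For $e=1$ the same argument with $\delta=0$ gives $\sum_t\lambda(t)\le C$. ∎

The link with duality is elementary.

**Proposition 2.** *From a locally solvable stationary system on a lattice one can compute a stationary program on the same lattice such that HP and DHP have optimal solutions, $M^*=0$, and $M$ is 0 or 1 according as the system is solvable or not.*

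Proof. Add a new first unknown $\gamma$, and minimize $\gamma(0)$ subject to

$$D\gamma=0,\qquad 0\le\gamma\le1,\qquad A(D)x+\gamma b\ge b .$$

The pair $(\gamma,x)=(1,0)$ is feasible. If a feasible pair has $\gamma<1$, then $x/(1-\gamma)$ solves (1.1). Every solution of (1.1) is feasible with $\gamma=0$. This proves the assertions about HP.

The unit multiplier of the constraint $\gamma(0)\ge0$ is feasible for DHP and has value 0. Let $w$ be any feasible element of DHP. Choose $x$ satisfying (1.1) on the finite support of $w$. Then $g(w)\le\Psi((0,x),w)\le f((0,x))=0$. ∎

## 3. First undecidability theorem

To apply Proposition 1 with $e=1$, we must make a convex tile set compute. We combine two known ideas. Recurrences with piecewise linear gates simulate machines [13], and certain complementarity problems are solved by a single linear program [7]. We put that program, its dual, and the equality of their values into one tile set.

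**Lemma 2.** *Let $L,C$ be rational $n\times n$ matrices with $L$ strictly lower triangular, and let $c$ be a rational vector. Assume that the sequence determined by*

$$(3.1)\qquad \omega_0=0,\qquad \omega_k=(L\omega_k+C\omega_{k-1}+c)^+\quad(k\ge1)$$

*stays in $[0,1]^n$. Given a coordinate $i$, one can compute a tile set with $e=1$ which has an admissible tiling if and only if $\sum_k(\omega_k)_i<\infty$.*

Proof. Multiply the $l$-th coordinate by $\delta^l$ for a small rational $\delta>0$. This preserves the hypotheses and the convergence in question, and allows us to assume $|L^T|\le1/8$. Choose a rational $\tau\in(0,1/2]$ with $\tau|C^T|\le1/8$. Put $K=n+2\sum_l|c_l|$ and $\mathbf 1=(1,\dots,1)$.

Consider sequences

$$\xi_k=(\omega_k,w_k,h_k)\in[0,1]^n\times[0,2]^n\times[-K,K]$$

with $\xi_0=0$ such that, for all $k\ge0$,

$$(3.2)\qquad\begin{aligned} y_{k+1}&:=\omega_{k+1}-L\omega_{k+1}-C\omega_k-c\ \ge0,\\ y_k^*&:=\mathbf 1-w_k+L^Tw_k+\tau C^Tw_{k+1}\ \ge0,\\ h_k&=\tau\big(h_{k+1}+\langle\mathbf 1,\omega_{k+1}\rangle-\langle c,w_{k+1}\rangle\big).\end{aligned}$$

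Let $G$ be the polytope of pairs $(\xi_k,\xi_{k+1})$ allowed by these bounds and by (3.2), and let $\alpha_1,\beta_1$ be the two projections. The sequences under consideration are then exactly the tilings. Let $\ell$ be the $i$-th coordinate of $\omega_k$.

For any bounded sequences $\omega_k,w_k$ with $\omega_0=0$, the bilinear terms cancel in the following sum:

$$(3.3)\qquad \sum_{k\ge1}\tau^k\big(\langle y_k,w_k\rangle+\langle\omega_k,y_k^*\rangle\big)=\sum_{k\ge1}\tau^k\big(\langle\mathbf 1,\omega_k\rangle-\langle c,w_k\rangle\big).$$

For a tiling the right side equals $h_0=0$. Hence $\langle y_k,w_k\rangle=\langle\omega_k,y_k^*\rangle=0$ for $k\ge1$. Every coordinate of $w_k+y_k^*$ is at least $1/2$. Thus in each coordinate one of $\omega_k$ and $y_k$ vanishes, which is (3.1). So the $\omega$-component of every tiling is the given sequence.

It remains to show that a tiling exists. Let $\omega_k$ satisfy (3.1). Let $\Pi_k$ be the diagonal matrix with entry 1 where $\omega_k$ is positive and 0 elsewhere. The map

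$$(w_k)_{k\ge0}\longmapsto\big(\Pi_k(\mathbf 1+L^Tw_k+\tau C^Tw_{k+1})\big)_{k\ge0}$$

is a contraction of the set of sequences in $[0,2]^n$, with the supremum norm. Its fixed point has $w_0=0$ and $y_k^*\ge0$, and it makes the left side of (3.3) vanish. Put

$$h_k=\sum_{l\ge1}\tau^l\big(\langle\mathbf 1,\omega_{k+l}\rangle-\langle c,w_{k+l}\rangle\big).$$

Then $|h_k|\le K$, and $h_0=0$ by (3.3). We obtain a tiling. In particular $G$ is nonempty. ∎

**Theorem 1.** *Let $d\ge2$ and let $\Lambda$ be $\mathbb N^d$, $\mathbb Z^d$ or $\mathbb R^d$. Solvability of stationary systems on $\Lambda$ is $\Sigma^0_2$-hard, even for locally solvable systems. In particular, neither the solvable nor the unsolvable systems are recursively enumerable.*

Proof. Independent variables which do not occur in a system affect neither solvability nor local solvability, so we take $d=2$.

Finiteness of a recursively enumerable set is a $\Sigma^0_2$-complete property of its index [11]. From an index we obtain a counter machine which starts at instruction 1 with all counters zero, never halts, and executes a marked instruction once for each element of the set. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

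Let $\pi_l\in\{0,1\}$ indicate that the current instruction is $l$. Represent a counter with value $N$ by $\theta=2^{-N}$. Then $(2\theta-1)^+$ is the bit which indicates $N=0$. The product of a bit $\pi$ and a number $t\in[0,1]$ is $(\pi+t-1)^+$. Hence the bit indicating that a particular branch of a particular instruction is taken can be formed by such operations.

The new $\pi_l$ are sums of these bits. The new $\theta$ is obtained from $\theta$ by subtracting $\pi\theta/2$ for each bit $\pi$ ordering an increment of that counter, and adding $\pi\theta$ for each bit ordering a decrement.

We store a configuration as the list of the numbers $1-\pi_1$, $\pi_l$ $(l\ge2)$, and $1-\theta$ for each counter. These lie in $[0,1]$ and initially vanish. One step of the machine is thus computed by a fixed finite list of gates with values in $[0,1]$. Each gate is the positive part of a rational affine function of earlier gates and of the stored configuration. The vector $\omega_k$ of all gates at step $k$ satisfies a recurrence (3.1).

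The coordinate $\pi_l$ of the marked instruction, which we take to have $l\ge2$, is summable exactly when the enumerated set is finite. Lemma 2 and Proposition 1 complete the reduction. ∎

Proposition 2 now gives

**Corollary 1.** *Let $d\ge2$. No algorithm decides whether $M=M^*$ for stationary programs on $\mathbb N^d$, or on $\mathbb Z^d$, even if it is known that both problems have optimal solutions, $M^*=0$ and $M\in\{0,1\}$. Neither $M=M^*$ nor $M>M^*$ has a sound and complete system of finite, effectively checkable certificates.*

REMARK. For $e=1$, the solutions constructed in part (b) of Proposition 1 grow at most like a polynomial of degree four. Theorem 1 therefore remains true if only solutions of polynomial growth are admitted.

## 4. Second undecidability theorem

Corollary 1 leaves room for infinite certificates, such as sequences of approximate multipliers. In dimension three these fail as well.

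Recall that a set of integers is $\Sigma^1_1$ if membership is expressed by the existence of a sequence satisfying an arithmetical condition. For every such set there is a uniformly decidable family of trees on $\mathbb N$ such that $i$ belongs to the set exactly when the $i$-th tree has an infinite branch [11]. Code $n_0,n_1,\dots$ by $0^{n_0}10^{n_1}1\cdots$. It follows that the next property of a decidable tree $T$ of binary words is $\Sigma^1_1$-hard:

(4.1) $T$ has an infinite branch containing infinitely many ones.

Harel [5] used recurrence properties of this kind for ordinary dominoes. To obtain a convex version we replace the branch by a measure.

**Lemma 3.** *Condition* (4.1) *holds if and only if there is a nonnegative function $\mu$ on binary words, vanishing outside $T$, such that*

$$(4.2)\qquad \mu(\emptyset)=1,\qquad \mu(\sigma)=\mu(\sigma0)+2\mu(\sigma1),$$

*and the sum of $\mu$ over the words of length $n$ tends to zero.*

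Proof. Let $N(\sigma)$ be the number of ones in $\sigma$. Nonnegative solutions of (4.2) vanishing outside $T$ correspond to probability measures on the infinite branches of $T$, the cylinder of $\sigma$ having measure $2^{N(\sigma)}\mu(\sigma)$. The sum in question is the expectation of $2^{-N}$ evaluated on the first $n$ letters. It decreases to the probability that the branch has only finitely many ones. If this probability is zero, (4.1) holds. For the converse take a point mass. ∎

**Lemma 4.** *From a decision procedure for $T$ one can compute a tile set with $e=2$ which has an admissible tiling if and only if* (4.1) *holds.*

Proof. We use a deterministic Turing machine with one tape, initially blank. It never halts and never moves to the left of square 0. Each square holds a mass in $[0,1]$. So does the head, which takes its mass along when it moves. Initially the head is on square 0 with mass 1, and all other masses are zero.

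In a step in which the head stays in place, the state may order one of three operations on the pair $(\mu,\mu')$ of masses of the head and the scanned square:

* *exchange* replaces the pair by $(\mu',\mu)$;
* *test* requires $\mu=0$ and changes nothing;
* *split* requires $\mu'=0$ and replaces the pair by any $(\mu_0,\mu_1)\ge0$ with $\mu_0+2\mu_1=\mu$.

The masses have no influence on symbols or states. A *run* is a choice of the splittings for which all requirements are met. The total mass never increases in a run.

Reserve for the word $\sigma$ the square whose number has binary expansion $1\sigma$. The machine first deposits its mass on the square of the empty word. It then treats all binary words in order of length. To treat $\sigma$, it picks up the mass of $\sigma$ and, if $\sigma\notin T$, performs a test. It then splits on the square of $\sigma1$ and deposits the mass of the head on the square of $\sigma0$.

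The runs correspond to the nonnegative solutions of (4.2) vanishing outside $T$. After the words of length less than $n$ have been treated, the total mass is the sum in Lemma 3. Hence (4.1) holds exactly when the total mass tends to zero in some run.

We turn runs into tilings. The *content* $c$ of a square consists of a label, the mass of the square, and the mass of the head, the last being zero if the head is elsewhere. The label records the tape symbol and, if the head is present, the state. We code labels by the vertices of a rational simplex, with the blank square without head at the origin. Let $m(c)$ be the sum of the two masses in $c$.

Let $c_1,c_2,c_3$ be the contents of three consecutive squares, and let $c$ be the content of the middle square after one step. For each triple of labels with at most one head, the label of $c$ is determined, and the permitted quadruples $(c_1,c_2,c_3,c)$ form a rational polytope.

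A tile is a vector $z=(1,\varphi_1,\varphi_2,c_1,c_2,c_3,c,s)$. We set $\ell z=s$ and

$$\begin{aligned}\alpha_1z&=(\varphi_1,c_3),&\qquad\beta_1z&=(1,c),\\ \alpha_2z&=(\varphi_2,c_1,c_2,s),&\beta_2z&=(1,c_2,c_3,s+m(c_3)).\end{aligned}$$

Let $G$ be the convex hull of the following finitely many polytopes, which we call pieces.

* For each nonzero $\varphi\in\{0,1\}^2$ and each triple of labels as above, take the tiles with a permitted quadruple and $0\le s\le1$.
* Take also the single tile with $\varphi=0$, $c_1=c_2=c_3=0$, $s=0$, and $c$ equal to the initial content of square 0.

On each piece, $\varphi$ and the labels of $c_1,c_2,c_3$ form a fixed vertex of a product of simplices, and different pieces give different vertices. A point of $G$ at which these coordinates form a vertex therefore belongs to the corresponding piece.

In a tiling, (2.1) determines $\varphi,c_1,c_2,c_3,s$ at $(t,k)$ from the tiles at $(t-1,k)$ and $(t,k-1)$, a missing neighbor contributing zero. By induction, every tile belongs to a piece, and $\varphi=0$ only at the origin.

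In row $t=0$ the entries $c_3$ vanish. In row $t\ge1$ they display the configuration after $t-1$ steps of a run, shifted $t-1$ squares to the right. The entries $s$ are the partial sums of the masses in that row, so $\lambda(t)$ is its total mass. Conversely every run gives a tiling in this way, since its total mass is at most one. The admissible tilings thus correspond to the runs whose total mass tends to zero. ∎

**Theorem 2.** *Let $d\ge3$ and let $\Lambda$ be $\mathbb N^d$, $\mathbb Z^d$ or $\mathbb R^d$. Solvability of stationary systems on $\Lambda$ is $\Sigma^1_1$-complete. The hardness holds already for locally solvable systems.*

Proof. For hardness it suffices to take $d=3$, where Lemma 4 and Proposition 1 apply.

A lattice solution is a sequence of real numbers subject to an arithmetical condition. A smooth solution is coded by the values of all its derivatives at rational points, together with moduli of continuity on cubes. The conditions on this code are again arithmetical. Hence solvability is $\Sigma^1_1$. ∎

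By an *arithmetical dual* we mean a rule which assigns to each stationary program a feasible set in $\mathbb R^{\mathbb N}$ and an objective function to be maximized on it. We ask only that the statement "$w$ is feasible and has positive value" be arithmetical in $w$ and the finite data of the program. Neither linearity nor attainment is required. This covers DHP and its usual asymptotic versions, formed with sequences of multipliers or finitely iterated limits.

**Corollary 2.** *Let $d\ge3$ and let $\Lambda$ be $\mathbb N^d$ or $\mathbb Z^d$.*

(1) *No arithmetical condition on the data is equivalent to $M=M^*$ for all stationary programs on $\Lambda$.*

(2) *No arithmetical dual has the value $M$ for all stationary programs on $\Lambda$ for which HP and DHP have optimal solutions.*

(3) *Some stationary system on $\Lambda$ is solvable, but has no solution whose norm is bounded by a computable function on $\Lambda$. In particular it has no exponential-polynomial solution.*

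Proof. A $\Sigma^1_1$-complete set is not arithmetical, and its complement is not $\Sigma^1_1$ [11]. Apply Proposition 2 to the systems constructed for Theorem 2. Then $M=M^*$ expresses solvability, which proves (1).

If a dual as in (2) existed, unsolvability of these systems would be equivalent to the existence of a feasible $w$ with positive value. That is a $\Sigma^1_1$ condition, a contradiction.

For (3), let $B:\Lambda\to\mathbb N$ be computable. By Tychonoff's theorem, a solution with $|x|\le B$ exists if and only if every finite subsystem has a solution within these bounds. Each such finite question is decidable. The systems having a computably bounded solution therefore form an arithmetical set. By Theorem 2 it is a proper subset of the set of solvable systems. ∎

REMARK. Part (3) shows that the exponential-polynomial theorem of [6] fails on $\mathbb N^3$. We have not determined the exact complexity for $d=2$, where solvability is $\Sigma^0_2$-hard and belongs to $\Sigma^1_1$. In particular, we do not know whether Corollary 2 holds in the plane.
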